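\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Var}[1]{\operatorname{Var}\left(#1\right)}
\newcommand{\Cov}[1]{\operatorname{Cov}\left(#1\right)}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\Pois}{\operatorname{Pois}}

\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Hidden Markov Representation of the Negative-Binomial\\
INGARCH Model and a Short Proof of Its Weak Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heterogeneous negative-binomial INGARCH model describes claim counts
through a latent risk level, but it prescribes only the conditional marginal
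laws of that level. Ahn, Lim and W\"uthrich proved that these laws come from a
state-space model with a linear evolution, and that all such models share one
latent covariance structure, which is stationary when the persistence
parameter is constant. The known constructions feed the observed counts back
into the latent state. We give a simpler proof that needs no feedback. The
latent state is an ordinary Markov chain, defined by one Laplace transform. The
logarithmic derivative of this transform shows that the chain exists and gives
its conditional mean and variance, and a single Gamma integral gives the
required marginal laws. Neither convex ordering, nor a coupling theorem, nor
Beta thinning is used.

\medskip\noindent
\textbf{Keywords:} Count time series, INGARCH, state-space model, weak
stationarity, Laplace transform.
\end{abstract}

\section{Introduction}

\subsection{INGARCH and state-space models}

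An insurer who updates premiums from a claims history needs a model for serial
dependence in counts. Integer-valued generalized autoregressive conditional
heteroskedastic (INGARCH) models provide one through an affine recursion for
the predictive mean; see \citet{ferland2006} for Poisson counts and
\citet{zhu2011} for negative-binomial (NB) counts. When the a priori rates
change from year to year, the counts cannot be stationary, and one asks instead
for a stationary latent risk level.

For this purpose, \citet{alw2025} write their heterogeneous NB-INGARCH model as
a \emph{marginalized} state-space model, which fixes the law of each latent
state given the past counts. To speak of latent covariances, one needs a
\emph{lift}: a state-space model (SSM) that reproduces these laws and also
joins successive states. Their main result, Theorem~1 of that paper, says that
a lift with a linear conditional mean exists and that all such lifts have the
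same covariances.

\subsection{Earlier constructions of a lift}

\citet{alw2025} reduce the existence of a lift to a conditional convex
ordering, by the martingale coupling theorem of \citet{strassen1965} in the
form given by \citet{leskela2017}. They verify the ordering by adding a Gamma
variable and thinning the sum by a Beta variable. The constancy of the latent
mean and variance is quoted from earlier work.

The shortest route known to us is contained in \citet[Sections 2.2 and
3.5]{ajlw2023}, who extend the model of \citet{harvey1989}. In the notation of
Section~\ref{sec.model}, their equation (14) reads
\begin{equation}\label{eq.old}
\Theta_{t+1}=\frac{B_{t+1}\Theta_t}{q_t}+\eta_{t+1},
\qquad
\begin{aligned}
B_{t+1}&\sim\operatorname{Beta}\bigl(\Delta_tq_ta_t,\,(1-\Delta_tq_t)a_t\bigr),\\
\eta_{t+1}&\sim\Gam\bigl((1-\Delta_t)q_tb_t,\,q_tb_t\bigr),
\end{aligned}
\end{equation}
with $B_{t+1}$ and $\eta_{t+1}$ independent given the past. This already avoids
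convex ordering. However, $a_t$ depends on the past counts, so states, counts
and two auxiliary sequences have to be generated in alternation. The marginal
laws are then checked with the Beta-Gamma product identity of
\citet{lukacs1955}, a rescaling and a Gamma convolution, with conventions for
the degenerate Beta and Gamma laws.

\subsection{From the INGARCH model to a hidden Markov model}

Our observation is that the feedback from the counts is unnecessary. The counts
enter the filter only through the shape $a_t$, which is an exponent in the
Gamma Laplace transform. The evolution must multiply this exponent by a known
number $p$. Since
\[
w^{-pa_t}=(w^{p})^{-a_t},
\]
it can do so by changing the base, and this requires no knowledge of $a_t$. One
deterministic function therefore replaces the variables $B_{t+1}$ and
$\eta_{t+1}$ and the three distributional identities behind \eqref{eq.old}. The
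latent chain is built before any count is drawn, so the SSM properties hold by
construction. The price is one textbook criterion for Laplace transforms. In
return we also obtain a stronger conclusion: the lift is parameter-driven in
the sense of \citet{cox1981}.

Several ingredients are borrowed. The transition law is an exponentially tilted
stable law \citep{hougaard1986} convolved with a Gamma law. That a tilted
stable subordinator at an independent Gamma time is Gamma distributed is part
of Proposition~21 of \citet{pitman1997}. Markov chains defined by exponentially
affine Laplace transforms are studied by \citet{darolles2006}, and the search
for transitions that keep a filter within a fixed family goes back to
\citet{bather1965}. The bound $q_t\le1$ and the final covariance step are
elementary and essentially as in \citet{alw2025}, and the constant variance is
due to \citet{ajlw2023}; we prove all three below. Our contribution is the
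choice of the lift, which we have not seen used for this model.

Section~\ref{sec.model} states the model and the theorem.
Section~\ref{sec.proof} contains the entire proof, and Section~\ref{sec.concl}
concludes. Appendix~\ref{app} collects two complements that the proof does not
use.

\section{The heterogeneous NB-INGARCH model}\label{sec.model}

\subsection{The marginalized state-space model}

Time runs over $t\in\mathbb N=\{1,2,\ldots\}$. We put
$Z_{1:t}=(Z_1,\ldots,Z_t)$, with $Z_{1:0}$ empty. Two families of laws occur:
\begin{itemize}
\item $\Pois(\lambda)$ is the Poisson law with mean $\lambda\ge0$, a point mass
at $0$ if $\lambda=0$.
\item $\Gam(a,b)$ is the Gamma law with shape $a>0$ and rate $b>0$. Its Laplace
transform is $u\mapsto(1+u/b)^{-a}$.
\end{itemize}
The following is Example~2 of \citet{alw2025}, with $\alpha$ standing for
$a_{1|0}$.

\begin{model}[Poisson-Gamma marginalized SSM]\label{mod.m}
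Let $\alpha>0$, $(\Delta_t)_{t\in\mathbb N}\subseteq(0,1]$ and
$(\lambda_t)_{t\in\mathbb N}\subseteq[0,\infty)$ be given. Starting from
$a_{1|0}=b_{1|0}=\alpha$, set
\begin{align}
a_t&=a_{t|t-1}+Z_t, &
a_{t+1|t}&=\Delta_tq_ta_t+(1-\Delta_t)b_{t+1|t},\label{eq.a}\\
b_t&=b_{t|t-1}+\lambda_t, &
b_{t+1|t}&=q_tb_t,\qquad
q_t=\frac{1}{\Delta_t^2+(1-\Delta_t^2)\,b_t/\alpha}.\label{eq.b}
\end{align}
\begin{itemize}
\item[i.] \textbf{Observation equation:}
$Z_t\mid Z_{1:t-1},\Theta_{1:t}\sim\Pois(\lambda_t\Theta_t)$.
\item[ii.] \textbf{Marginal evolution equation:}
$\Theta_{t+1}\mid Z_{1:t}\sim\Gam(a_{t+1|t},b_{t+1|t})$.
\item[iii.] \textbf{Anchoring:} $\Theta_1\sim\Gam(\alpha,\alpha)$.
\end{itemize}
\end{model}

The quantities in \eqref{eq.b} are deterministic. The likelihood of $Z_t$ is
proportional to $\theta^{Z_t}e^{-\lambda_t\theta}$, so for any process with the
above observation equation, Bayes' rule gives
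\begin{equation}\label{eq.bayes}
\Theta_t\mid Z_{1:t-1}\sim\Gam(a_{t|t-1},b_{t|t-1})
\quad\Longrightarrow\quad
\Theta_t\mid Z_{1:t}\sim\Gam(a_t,b_t).
\end{equation}
If $\lambda_t=0$, then $Z_t=0$ and the two laws coincide. The counts of
Model~\ref{mod.m} form the heterogeneous NB-INGARCH model: given the past,
$Z_t$ is negative-binomial with mean $\lambda_ta_{t|t-1}/b_{t|t-1}$.

\subsection{Lifts and the weak stationarity of the latent states}

\begin{model}[Linear lift]\label{mod.l}
A process $(Z_t^*,\Theta_t^*)_{t\in\mathbb N}$ with the observation equation
and anchoring of Model~\ref{mod.m} is a \emph{lift} if it satisfies items i and
ii below for all $t\in\mathbb N$. It is a \emph{linear lift} if it also
satisfies item iii.
\begin{itemize}
\item[i.] \textbf{Full evolution equation:} The law of $\Theta^*_{t+1}$ given
$(Z^*_{1:t},\Theta^*_{1:t})$ depends only on $(Z^*_{1:t},\Theta^*_t)$.
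\item[ii.] \textbf{Conditional marginals:} For almost every $z_{1:t}$ and for
$s\in\{t,t+1\}$, the law of $\Theta^*_s$ given $Z^*_{1:t}=z_{1:t}$ is that of
$\Theta_s$ given $Z_{1:t}=z_{1:t}$.
\item[iii.] \textbf{Linear evolution:}
$\E{\Theta^*_{t+1}\mid\Theta^*_t,Z^*_{1:t}}=\Delta_t\Theta^*_t+1-\Delta_t$.
\end{itemize}
\end{model}

We can now state Theorem~1 of \citet{alw2025}. The second sentence of item i is
an addition to their statement.

\begin{theorem}\label{thm.main}
For all parameters allowed in Model~\ref{mod.m}, the following hold.
\begin{itemize}
\item[i.] A linear lift exists. It can be chosen so that $(\Theta_t^*)$ is a
Markov chain, given which the counts are independent.
\item[ii.] Every linear lift satisfies, for all $t,k\ge1$,
\[
\E{\Theta^*_t}=1,\qquad
\Var{\Theta^*_t}=\Var{\Theta_t}=\frac1\alpha,\qquad
\Cov{\Theta^*_t,\Theta^*_{t+k}}=\Var{\Theta_t}\prod_{j=0}^{k-1}\Delta_{t+j}.
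\]
\end{itemize}
In particular, if $\Delta_t\equiv\Delta$, the latent process of every linear
lift is weakly stationary with autocovariance $\Delta^k/\alpha$.
\end{theorem}

\section{The hidden Markov representation and the proof of the theorem}
\label{sec.proof}

We rely on the following criterion
\citep[Section XIII.7, Theorem 1]{feller1971}. Recall that $g$ is
\emph{completely monotone} if $(-1)^ng^{(n)}\ge0$ for all $n\ge0$.
\begin{quote}
If $\psi$ is continuous on $[0,\infty)$, $\psi(0)=0$, and $\psi'$ is completely
monotone on $(0,\infty)$, then $e^{-\psi}$ is the Laplace transform of a
probability law on $[0,\infty)$.
\end{quote}

\subsection{The transition law}

\begin{lemma}\label{lem.K}
Put $p_t=\Delta_tq_t$. There is a Markov kernel $K_t$ on $[0,\infty)$ such
that, for $u\ge0$ and $w=1+u/b_{t+1|t}$,
\begin{equation}\label{eq.K}
\int e^{-uy}\,K_t(\theta,{\rm d}y)
=e^{-\theta b_t(w^{p_t}-1)}\;w^{-(1-\Delta_t)b_{t+1|t}}.
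\end{equation}
The law $K_t(\theta,\cdot)$ has mean $\Delta_t\theta+1-\Delta_t$ and variance
$\bigl(\Delta_t\theta(1-p_t)+1-\Delta_t\bigr)/b_{t+1|t}$.
\end{lemma}

\begin{proof}
By \eqref{eq.b}, $b_{t+1|t}$ is a weighted harmonic mean of $b_t$ and $\alpha$:
\begin{equation}\label{eq.harm}
\frac1{b_{t+1|t}}=\frac{\Delta_t^2}{b_t}+\frac{1-\Delta_t^2}{\alpha}.
\end{equation}
Hence $b_{t|t-1}\ge\alpha$, which holds at $t=1$, implies
$\alpha\le b_{t+1|t}\le b_t$. By induction $q_t\le1$, and so $p_t\le1$, for all
$t$.

Write the right-hand side of \eqref{eq.K} as $e^{-\psi(u)}$. Then $\psi(0)=0$
and, because $p_tb_t/b_{t+1|t}=\Delta_t$,
\begin{equation}\label{eq.psi}
\psi'(u)=\Delta_t\theta\,w^{-(1-p_t)}+(1-\Delta_t)\,w^{-1}.
\end{equation}
This is completely monotone, as is $u\mapsto w^{-r}$ for every $r\ge0$. Thus
the law $K_t(\theta,\cdot)$ exists. It is weakly continuous in $\theta$, since
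\eqref{eq.K} is continuous in $\theta$, so $K_t$ is a kernel. Its mean
$\psi'(0)$ and variance $-\psi''(0)$ are read off from \eqref{eq.psi}.
\end{proof}

\subsection{Existence of the lift and uniqueness of its covariance structure}

\begin{proof}[Proof of Theorem \ref{thm.main}]
\emph{Item i.} Let $(\Theta^*_t)$ be the Markov chain with initial law
$\Gam(\alpha,\alpha)$ and transitions $(K_t)$. Given the whole chain, draw
$Z^*_t\sim\Pois(\lambda_t\Theta^*_t)$ independently. The law of $Z^*_{1:t}$
given the chain involves only $\Theta^*_{1:t}$, so
\[
\Theta^*_{t+1}\mid Z^*_{1:t},\Theta^*_{1:t}\sim K_t(\Theta^*_t,\cdot).
\]
By Lemma~\ref{lem.K}, every requirement of Model~\ref{mod.l} holds except
possibly the conditional marginals. We check these by induction, evaluating
\eqref{eq.a} at $Z^*$. Suppose that
$\Theta^*_t\mid Z^*_{1:t-1}\sim\Gam(a_{t|t-1},b_{t|t-1})$, as is the case for
$t=1$. Then $\Theta^*_t\mid Z^*_{1:t}\sim\Gam(a_t,b_t)$ by \eqref{eq.bayes}.
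Averaging \eqref{eq.K} over this law gives
\[
\E{e^{-u\Theta^*_{t+1}}\,\middle|\,Z^*_{1:t}}
=(w^{p_t})^{-a_t}\,w^{-(1-\Delta_t)b_{t+1|t}}
=w^{-a_{t+1|t}},
\]
which is the Laplace transform of $\Gam(a_{t+1|t},b_{t+1|t})$. This closes the
induction.

\medskip
\emph{Item ii.} The law of $(Z_{1:t-1},\Theta_t)$, the observation equation and
the law of $\Theta_{t+1}$ given $Z_{1:t}$ together determine the law of
$(Z_{1:t},\Theta_{t+1})$. By induction, the state at time $t$ has the same law
in Model~\ref{mod.m} and in every lift. We may therefore compute its moments in
the chain above. There, Lemma~\ref{lem.K} gives $\E{\Theta^*_t}=1$ for all $t$,
and the law of total variance gives
\[
\Var{\Theta^*_{t+1}}
=\Delta_t^2\Var{\Theta^*_t}+\frac{1-\Delta_tp_t}{b_{t+1|t}}
=\Delta_t^2\Var{\Theta^*_t}+\frac{1-\Delta_t^2}{\alpha}.
\]
The last step uses $p_t/b_{t+1|t}=\Delta_t/b_t$ and \eqref{eq.harm}. As
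$\Var{\Theta^*_1}=1/\alpha$, the variance equals $1/\alpha$ at all times.

Finally, take any linear lift and $s\ge t$. Conditioning on
$(Z^*_{1:s},\Theta^*_{1:s})$ and using items i and iii of Model~\ref{mod.l}, we
get
\[
\Cov{\Theta^*_t,\Theta^*_{s+1}}=\Delta_s\Cov{\Theta^*_t,\Theta^*_s}.
\]
Applying this for $s=t,\ldots,t+k-1$ yields the covariance formula.
\end{proof}

\section{Conclusion}\label{sec.concl}

The heterogeneous NB-INGARCH model is the observed part of a hidden Markov
model with the transitions \eqref{eq.K}, and its weak stationarity can be read
off from these transitions. They depend on the a priori rates through $b_t$,
but not on the counts. The chain is in general time-inhomogeneous, and we make
no claim of strict stationarity. It would be interesting to know which other
conjugate state-space models, for example those for claim sizes, can be freed
from observation feedback in the same way.

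\appendix
\section{Complementary results}\label{app}

The first complement realizes $K_t$ directly, which shows that even the
criterion quoted in Section~\ref{sec.proof} can be dispensed with.

\begin{remark}
If $\Delta_t=1$, then $p_t=1$ and $K_t(\theta,\cdot)$ is the point mass at
$\theta$. Otherwise $p_t<1$, and \eqref{eq.psi} is the Laplace transform of the
finite measure
\[
\mu=\Delta_t\theta\,\Gam(1-p_t,b_{t+1|t})+(1-\Delta_t)\,\Gam(1,b_{t+1|t}).
\]
Integrating in $u$ gives $\psi(u)=\int(1-e^{-ux})\,x^{-1}\mu({\rm d}x)$. Hence
$K_t(\theta,\cdot)$ is the law of the sum of the points of a Poisson process on
$(0,\infty)$ with intensity $x^{-1}\mu({\rm d}x)$.
\end{remark}

The second shows that \eqref{eq.K} is forced once feedback is ruled out.

\begin{proposition}
Let $\lambda_t>0$. Suppose that a lift, linear or not, satisfies
$\Theta^*_{t+1}\mid Z^*_{1:t},\Theta^*_{1:t}\sim K(\Theta^*_t,\cdot)$ for some
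Markov kernel $K$ on $[0,\infty)$. Then $K(\theta,\cdot)=K_t(\theta,\cdot)$ for
Lebesgue-almost every $\theta$.
\end{proposition}

\begin{proof}
Fix a history $z_{1:t-1}$ of positive probability, with shape $a=a_{t|t-1}$.
Given this history, every value $Z_t^*=z\in\{0,1,\ldots\}$ has positive
probability. For $u\ge0$, let $g(\theta)$ be the difference between the Laplace
transforms of $K(\theta,\cdot)$ and $K_t(\theta,\cdot)$ at $u$, so that
$|g|\le1$. Both kernels send $\Gam(a+z,b_t)$ to the same law, whence
\[
\int_0^\infty g(\theta)\,\theta^{a+z-1}e^{-b_t\theta}\,{\rm d}\theta=0,
\qquad z=0,1,\ldots
\]
Multiplying by $s^z/z!$ and summing over $z$, for $|s|<b_t$, shows that the
Laplace transform of $g(\theta)\theta^{a-1}$ vanishes on $(0,2b_t)$. Thus $g=0$
almost everywhere. Letting $u$ range over the nonnegative rationals proves the
claim.
\end{proof}

\end{document}
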